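\documentclass{autart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}

\allowdisplaybreaks
\def \qed {\hfill \vrule height6pt width 6pt depth 0pt}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{The Exact Worst-Case Price of Wasserstein Robustness for Low-Order Affine Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Wasserstein penalty protects a linear quadratic regulator against errors in the empirical disturbance distribution, but raises its cost when that distribution is correct. Let the penalty be at least $\kappa>1$ times its critical value. By an estimate of classical type, the static minimax controller that Zhao and You obtain by Q-learning then has a relative excess cost of at most $1/(\kappa-1)$. We prove that, in the worst case over plants with $n$ states and as $n$ grows, no time-invariant affine controller with finite penalized cost and $o(n)$ internal states improves this constant, even if it is designed with full knowledge of the model and the samples. Our examples satisfy the assumptions of Zhao and You. On the same examples, a controller with $n$ internal states has an arbitrarily small excess cost.
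\end{abstract}
\end{frontmatter}

\section{Introduction}

When only samples of a disturbance are available, one can let an adversary alter their empirical distribution and charge it $\lambda$ times the squared Wasserstein distance \citep{yang2021,kim2020}. For the linear quadratic regulator (LQR), \citet{zhao2023} reduce this game to a deterministic one and learn its minimax controller by Q-learning. The controller is static, it uses the samples only through their mean, and its gain is the central $H_\infty$ gain. It minimizes the penalized cost, but it is worse than the LQR controller when the empirical distribution is correct. We call this relative loss its \emph{price}. A designer who knew the model, used all the samples and added some controller states might hope to withstand the same adversary at a lower price.

Several bounds on such a loss are known. \citet{kaftal1992} and \citet{foias1992} construct interpolants that are nearly optimal in the $H_2$ and $H_\infty$ norms at once, and \citet{foias1993} study the exact $H_2$ estimate for the central interpolant. \citet{hassibi1998} give upper bounds for mixed $H_2/H_\infty$ control, and \citet{martin2026} give upper bounds for Wasserstein balls. Closest to our question, \citet{lee2022} bound the excess cost of the central controller from both sides at the rate $\lambda^{-2}$, with constants that depend on the plant. Their lower bound concerns that one controller. It is also known that dynamic state feedback can outperform static feedback in mixed problems \citep{rotea1991}, and that the optimal mixed controller is in general irrational \citep{megretski1994,malik2024}. To our knowledge, no earlier result determines the best plant-independent guarantee for static or fixed-order controllers.

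We determine it for time-invariant affine controllers with finite penalized cost. If $\lambda$ is at least $\kappa$ times its critical value, the price of the minimax controller is at most $1/(\kappa-1)$. This is the estimate of \citet{kaftal1992} in the present setting. Our contribution is the matching lower bound, which holds under the assumptions of \citet{zhao2023} for every such controller whose order is $o(n)$, where $n$ is the plant order. The main difficulty is that controllers of a given order form a nonconvex set. We handle it with a phase inequality: a cheap static gain can turn a certain planar vector only through a small angle, whereas on our plants robustness forces that vector to keep turning. The result is a worst-case one. The examples have widely separated time scales and strongly anisotropic samples.

Section \ref{sec:price} defines the price and bounds it for the minimax controller. Section \ref{sec:lower} states and proves the lower bound. Section \ref{sec:numerical} evaluates the bounds, and Section \ref{sec:conclusion} lists what remains open.

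\section{The price of Wasserstein minimax control}\label{sec:price}
This section sets up the comparison between controllers and proves the upper bound.

\subsection{Problem formulation}
The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad x_k\in\mathbb{R}^n,
\end{equation}
with a given initial state $x_0$. Let $\nu$ be the empirical distribution of the disturbance samples $v^1,\dots,v^N$, with mean $\bar w$ and covariance $\Sigma$. An adversarial policy $\gamma$ selects the distribution $\mu_k$ of $w_k$ from the states and inputs up to time $k$. For a controller $\cC$, a discount factor $\alpha\in(0,1)$ and weights $Q\ge0$, $R>0$, put
$$
J(\cC,\gamma)=\mathbb{E}\sum_{k=0}^\infty\alpha^k(x_k^\top Qx_k+u_k^\top Ru_k),\qquad
D(\cC,\gamma)=\mathbb{E}\sum_{k=0}^\infty\alpha^kW^2(\mu_k,\nu),
$$
where $W$ is the Euclidean Wasserstein distance of order two. We write $J(\cC,\nu)$ when the $w_k$ are i.i.d.\ with law $\nu$, and $J^\star(\nu)$ for its minimum over all causal controllers. For $\lambda>0$, the penalized cost of $\cC$ is
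\begin{equation}\label{eq:pen}
\sup_{\gamma:\,D(\cC,\gamma)<\infty}\ \{J(\cC,\gamma)-\lambda D(\cC,\gamma)\}.
\end{equation}
We call $\cC$ \emph{$\lambda$-robust} if \eqref{eq:pen} is finite. When $J^\star(\nu)>0$, the \emph{price} of $\cC$ is
$$
\rho(\cC)=J(\cC,\nu)/J^\star(\nu)-1 .
$$
An \emph{affine controller of order $\ell$} has the time-invariant form
\begin{equation}\label{eq:ctrl}
\xi_{k+1}=A_c\xi_k+B_cx_k+r_c,\qquad u_k=C_c\xi_k+Kx_k+r,\qquad \xi_0=0\in\mathbb{R}^\ell .
\end{equation}
Its coefficients may depend arbitrarily on the model and the samples. The greedy policy of a quadratic Q-function of $(x,u,w)$ has order zero.

The critical penalty $\underline\lambda$ is the infimum of those $\lambda$ for which the Riccati equation of the game has a solution $P\ge0$ with $\lambda I>\alpha E^\top PE$. We use the two assumptions of \citet{zhao2023}, with a margin $\kappa$ made explicit in the second.

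\begin{assum}\label{as:1}
$BR^{-1}B^\top-EE^\top/\lambda>0$, and $(A,Q^{1/2})$ is observable.
\end{assum}
\begin{assum}\label{as:2}
$\lambda\ge\kappa\underline\lambda$ for a given $\kappa>1$.
\end{assum}

\subsection{An upper bound for the minimax controller}
Multiplying all signals at time $k$ by $\alpha^{k/2}$ removes the discount and multiplies $A,B,E,A_c,B_c$ by $\sqrt\alpha$. Assumption \ref{as:1} is unaffected. From now on, these symbols denote the scaled matrices and signals.

Consider the loop \eqref{eq:sys}, \eqref{eq:ctrl} without the offsets $r,r_c$. Let $\Gamma(\cC)$ be its squared $\ell_2$-gain from $w$ to $(Q^{1/2}x,R^{1/2}u)$ when $x_0=0$. Let $x_k=X_kx_0$ and $u_k=F_kx_0$ be its response when $w=0$, and put $P_\cC=\sum_{k\ge0}(X_k^\top QX_k+F_k^\top RF_k)$. Under $\nu$, the scaled disturbances are independent with covariances $\alpha^k\Sigma$. Hence
\begin{equation}\label{eq:split}
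J(\cC,\nu)=J(\cC,\delta_{\bar w})+\frac{1}{1-\alpha}\tr(P_\cC E\Sigma E^\top),
\end{equation}
where $\delta_{\bar w}$ is the point mass at $\bar w$, and the trace is summed term by term and may be infinite. By certainty equivalence, one static affine controller attains both $J^\star(\nu)$ and $J^\star(\delta_{\bar w})$. Its matrix $P_\cC$ is the LQR value matrix $P_\star$.

We use two published facts.

\begin{lem}\label{lem:known}
Let Assumption \ref{as:1} hold.

(a) \citep[Chapter 3]{basar2008} The number $\underline\lambda$ is the infimum of $\Gamma$ over the static gains that stabilize the scaled plant.

(b) \citep{zhao2023} If $\lambda>\underline\lambda$, then \eqref{eq:pen} has a finite minimum, attained by a static affine controller $\cC_\lambda$ whose gain does not depend on the samples. For every $x_0$, this controller is also minimax, among history-dependent policies, for the deterministic game with payoff
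$$
\sum_{k=0}^\infty\big(x_k^\top Qx_k+u_k^\top Ru_k-\lambda\|w_k-\alpha^{k/2}\bar w\|^2\big).
$$
\end{lem}

Robustness is a gain condition. The next two proofs use the identity
\begin{equation}\label{eq:scalar}
\sup_{d\ge0}\ \{(\sqrt{j}+\sqrt{gd})^2-\lambda d\}=\frac{\lambda j}{\lambda-g},\qquad j\ge0,\quad 0\le g<\lambda .
\end{equation}

\begin{lem}\label{lem:gain}
Let $\cC$ be affine. If $\cC$ is $\lambda$-robust, then $\Gamma(\cC)\le\lambda$. If $J(\cC,\nu)<\infty$ and $\Gamma(\cC)<\lambda$, then $\cC$ is $\lambda$-robust.
\end{lem}
\begin{pf}
Let $T$ be the linear map whose squared norm is $\Gamma(\cC)$. If $\cC$ is $\lambda$-robust, then $J(\cC,\nu)<\infty$. Take a finitely supported sequence $\Delta$, and let $\mu_k$ be $\nu$ translated by $t\alpha^{-k/2}\Delta_k$. Then $D\le t^2\|\Delta\|^2$, and Minkowski's inequality gives $J(\cC,\gamma)^{1/2}\ge t\|T\Delta\|-J(\cC,\nu)^{1/2}$. Letting $t\to\infty$ yields $\|T\Delta\|^2\le\lambda\|\Delta\|^2$.

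For the second claim, fix $\gamma$. At each time, draw the disturbance together with an auxiliary variable from an optimal coupling of $\mu_k$ and $\nu$, conditionally on the past. The auxiliary variables are i.i.d.\ with law $\nu$. Linearity and Minkowski's inequality give $J(\cC,\gamma)^{1/2}\le J(\cC,\nu)^{1/2}+(\Gamma(\cC)D)^{1/2}$. Now apply \eqref{eq:scalar}. \qed
\end{pf}

The following bound is the counterpart of those of \citet{kaftal1992} and \citet{foias1992}.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{as:1} and \ref{as:2}, the controller $\cC_\lambda$ is $\lambda$-robust, and $\rho(\cC_\lambda)\le1/(\kappa-1)$ for all initial states and samples with $J^\star(\nu)>0$.
\end{thm}
\begin{pf}
Robustness is part of Lemma \ref{lem:known}(b). Fix $g\in(\underline\lambda,\lambda)$ and a static gain $K_g$ with $\Gamma(K_g)\le g$. Let $(x^\star,u^\star)$ be the optimal trajectory under $\delta_{\bar w}$. By superposition and \eqref{eq:scalar}, the policy $u_k=u_k^\star+K_g(x_k-x_k^\star)$ keeps the payoff of the deterministic game at most $\lambda J^\star(\delta_{\bar w})/(\lambda-g)$. Since $\cC_\lambda$ is minimax, it has the same guarantee, in particular against $w_k=\alpha^{k/2}\bar w$. Letting $g\downarrow\underline\lambda$ gives
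$$
J(\cC_\lambda,\delta_{\bar w})\le\frac{\kappa}{\kappa-1}J^\star(\delta_{\bar w}).
$$
The case $\bar w=0$, with $x_0$ arbitrary, gives $P_{\cC_\lambda}\le\frac{\kappa}{\kappa-1}P_\star$. Insert both inequalities in \eqref{eq:split}. \qed
\end{pf}

\section{The lower bound and its proof}\label{sec:lower}
This section shows that low-order controllers cannot improve Theorem \ref{thm:upper}. We first treat static gains on a continuous-time block. We then run many copies of the block at different speeds, so that each controller state can help only one copy.

\begin{thm}\label{thm:main}
Let $\alpha\in(0,1)$, $\lambda>0$, $\kappa>1$ and $\varepsilon>0$, and put $\beta=\arcsin(\kappa^{-1/2})$. Let $q\ge\pi/(4\beta)$ and $L\ge1$ be integers. There are a plant with $n=qL$ states and weights $Q,R>0$ satisfying Assumptions \ref{as:1} and \ref{as:2}, and a set of $2n$ samples, such that the following hold for $x_0=0$.

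(a) Every $\lambda$-robust affine controller $\cC$ of order $\ell\le L$ satisfies
$$
\rho(\cC)\ge\Big(1-\frac{\ell}{L}\Big)\tan^2\Big(\beta-\frac{\pi}{4q}\Big)-\varepsilon .
$$
(b) Some $\lambda$-robust affine controller $\cC$ of order $n$ satisfies
$$
\rho(\cC)\le\frac{1}{q(\kappa-1)}+\varepsilon .
$$
\end{thm}

\begin{cor}\label{cor:exact}
Fix $\alpha$, $\lambda$ and $\kappa$, and let $\ell(n)\ge0$ satisfy $\ell(n)/n\to0$. Then
$$
\sup\ \inf_{\cC}\ \rho(\cC)=\frac{1}{\kappa-1}.
$$
The supremum is over all plants of any order $n$, weights, samples and initial states that satisfy Assumptions \ref{as:1} and \ref{as:2} and $J^\star(\nu)>0$. The infimum is over the $\lambda$-robust affine controllers of order at most $\ell(n)$.
\end{cor}
\begin{pf}
Theorem \ref{thm:upper} gives one inequality. For the other, let $\varepsilon\to0$, then $L\to\infty$, and then $q\to\infty$ in Theorem \ref{thm:main}(a), and use $\tan^2\beta=1/(\kappa-1)$. \qed
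\end{pf}

\subsection{A phase inequality for static gains}
Let $\sA=\diag(a_1,\dots,a_q)$ with $a_j>0$, let $\sB\in\mathbb{R}^{q\times2}$, and put $e=[1,0]^\top$ and $\vb=\sB e$. A \emph{block} is the system
$$
\dot x=\sA x+\sB u+\vb w
$$
with cost $\int_0^\infty\|u\|^2dt$. Thus the disturbance is added to the first input. Define $\sZ$ and $\sZ_1$ by
$$
\sA\sZ+\sZ\sA=\sB\sB^\top,\qquad \sA\sZ_1+\sZ_1\sA=\vb\vb^\top,
$$
and assume $\sZ>0$. For $\tau\ge0$ with $\sZ>\tau\sZ_1$, put
$$
\sP_\tau=(\sZ-\tau\sZ_1)^{-1},\qquad \sK_\tau=-\sB^\top\sP_\tau,\qquad \sA_\tau=\sA+\sB\sK_\tau .
$$
Substitution gives
\begin{equation}\label{eq:ric}
\sA_\tau^\top\sP_\tau+\sP_\tau\sA_\tau+\sK_\tau^\top\sK_\tau+\tau\sP_\tau\vb\vb^\top\sP_\tau=0 .
\end{equation}
By \eqref{eq:ric}, an eigenvalue of $\sA_\tau$ with nonnegative real part would be imaginary, with eigenvector in $\ker\sK_\tau$. It would then be an eigenvalue of $\sA$, which is impossible. So $\sA_\tau$ is Hurwitz. Under $u=\sK_\tau x$, equation \eqref{eq:ric} also gives $\frac{d}{dt}x^\top\sP_\tau x\le w^2/\tau-\|u\|^2$ for $\tau>0$. Hence the squared gain from $w$ to $u$ is at most $1/\tau$.

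For $\tau=0$ and all $x,y$, equation \eqref{eq:ric} gives
\begin{equation}\label{eq:square}
2x^\top\sP_0(\sA_0x+\sB y)=\|y\|^2-\|\sK_0x+y\|^2 .
\end{equation}
Thus every exponentially decaying trajectory with $w=0$ satisfies
\begin{equation}\label{eq:excess}
\int_0^\infty\|u\|^2dt=x(0)^\top\sP_0x(0)+\int_0^\infty\|u-\sK_0x\|^2dt .
\end{equation}
For a stabilizing gain $\sK$, write this cost as $x(0)^\top\sP(\sK)x(0)$, and put $c(\sK)=\tr(\sP(\sK)\sZ)$. Then $\sP(\sK)\ge\sP_0$ and $c(\sK)\ge c(\sK_0)=q$. Also $\sP(\sK_\tau)\le\sP_\tau$ by \eqref{eq:ric}. For real $s>0$, define
$$
y_\sK(s)=e+(\sK-\sK_0)(sI-\sA-\sB\sK)^{-1}\vb\in\mathbb{R}^2 .
$$

For a continuous nonvanishing planar curve $y(s)$ with $y(\infty)=e$, let $\arg y(s)$ be its continuous polar angle, with $\arg y(\infty)=0$. It is not reduced modulo $2\pi$. If the angle between two such curves never exceeds some $\phi<\pi$, then by continuity their arguments differ by at most $\phi$.

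\begin{lem}\label{lem:phase}
For every stabilizing $\sK$, the curve $y_\sK$ does not vanish, and
$$
|\arg y_\sK(s)|\le2q\arctan\sqrt{c(\sK)/q-1}\qquad\text{for all }s>0 .
$$
\end{lem}

The proof removes one state at a time, as in balanced truncation \citep{enns1984,glover1984} and its relative-error and phase-matching versions \citep{green1988,green1989}. The use of a sum and a difference of trajectories follows \citet{sandberg2004}.

\begin{pf}
Put $\sC=\sK-\sK_0$ and $\sO=(1+\epsilon)\sP(\sK)-\sP_0>0$, where $\epsilon>0$. The Lyapunov equation of $\sP(\sK)$ and \eqref{eq:square} give, for all $x,y$,
\begin{align}
2x^\top\sP_0(\sA_0x+\sB y)&\le\|y\|^2,\label{eq:d1}\\
2x^\top\sO(\sA_0+\sB\sC)x&\le-\|\sC x\|^2.\label{eq:d2}
\end{align}
Choose state coordinates in which $\sP_0=I$ and $\sO=\diag(o_1,\dots,o_q)$. Then $\sum_jo_j=(1+\epsilon)c(\sK)-q$. Let $\Pi_j$ project onto the first $j$ coordinates. For $0\le j\le q$ and $s>0$, define $x^j(s)$ in the range of $\Pi_j$, and $y^j(s)\in\mathbb{R}^2$, by
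\begin{equation}\label{eq:trunc}
sx^j=\Pi_j(\sA_0x^j+\sB y^j),\qquad y^j=e+\sC x^j .
\end{equation}
A solution $x$ of the homogeneous system has $2sx^\top\sO x\le0$ by \eqref{eq:d2}, so it is zero. Hence \eqref{eq:trunc} has a unique solution, which is continuous in $s$ and has $y^j(\infty)=e$. If $y^j=0$, then \eqref{eq:d1} gives $x^j=0$ and so $y^j=e$, a contradiction. Thus no $y^j$ vanishes. Note that $y^0=e$ and $y^q=y_\sK$.

Fix $j\ge1$ and $s$, and write $(x,y)=(x^j,y^j)$ and $(x',y')=(x^{j-1},y^{j-1})$. The vector $\Pi_j(\sA_0x'+\sB y')-sx'$ is supported on coordinate $j$. Call that entry $p$, and let $x_j$ be entry $j$ of $x$. Entry $j$ of $x'$ is zero, and $y-y'=\sC(x-x')$. Applying \eqref{eq:d2} to $x-x'$ gives
$$
2s(x-x')^\top\sO(x-x')-2o_jpx_j\le-\|y-y'\|^2 .
$$
For $t>0$, applying \eqref{eq:d1} to $(x+tx',y+ty')$ gives
$$
2s\|x+tx'\|^2+2tpx_j\le\|y+ty'\|^2 .
$$
Dropping the terms in $s$ and eliminating $px_j$, we obtain
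$$
t\|y-y'\|^2\le o_j\|y+ty'\|^2 .
$$
Take $t=\|y\|/\|y'\|$, and let $\phi\in[0,\pi]$ be the angle between $y$ and $y'$. The left side is at least $4\|y\|^2\sin^2(\phi/2)$, and the right side equals $4o_j\|y\|^2\cos^2(\phi/2)$. Therefore $\phi\le2\arctan\sqrt{o_j}<\pi$ for every $s$, and so
$$
|\arg y^j(s)-\arg y^{j-1}(s)|\le2\arctan\sqrt{o_j}.
$$
Sum over $j$, use the concavity of $o\mapsto\arctan\sqrt o$, and let $\epsilon\to0$. \qed
\end{pf}

\subsection{A block on which robust static gains are expensive}
We now choose the block so that robustness forces $y_\sK$ to turn by almost $2\beta$ per state.

\begin{lem}\label{lem:block}
Let $\kappa,\beta,q,\varepsilon$ be as in Theorem \ref{thm:main}, and put
$$
t_\star=\max\{\tan^2(\beta-\pi/(4q))-\varepsilon/2,\ 0\}.
$$
There are a block and a number $\kappa'>\kappa$ with the following properties.

(a) $\sZ>\kappa'\sZ_1$.

(b) If $\sK$ is stabilizing and $\|\sK(sI-\sA-\sB\sK)^{-1}\vb\|\le1$ for all real $s>0$, then $c(\sK)\ge q(1+t_\star)$.
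\end{lem}
\begin{pf}
Fix $\psi\in(0,\beta)$ and $\kappa'\in(\kappa,1/\sin^2\psi)$. For a small $\eta>0$, let $a_j=\eta^j$, and let row $j$ of $\sB$ be $\sqrt{2a_j}\,g_j^\top$, where
$$
g_j=[\sin\psi,\ (-1)^j\cos\psi]^\top .
$$
Below, $o(1)$ refers to $\eta\to0$ and never depends on $\sK$. The entries of $\sZ$ and $\sZ_1$ are
$$
\frac{2\sqrt{a_ia_j}}{a_i+a_j}\,g_i^\top g_j\qquad\text{and}\qquad\frac{2\sqrt{a_ia_j}}{a_i+a_j}\sin^2\psi .
$$
Thus $\sZ\to I$ and $\sZ_1\to(\sin^2\psi)I$, which proves (a) for small $\eta$.

For (b), put $\Theta(s)=I+\sK_0(sI-\sA_0)^{-1}\sB$ and $\theta(s)=\Theta(s)^\top e$. We first compute how far $\theta$ turns. Write row $j$ of $\sZ^{-1}\sB$ as $\sqrt{2a_j}\,d_j^\top$. Since $\sA_0=-\sZ\sA\sZ^{-1}$, we have
\begin{equation}\label{eq:theta}
\Theta(s)=I-\sum_{j=1}^q\frac{2a_j}{s+a_j}g_jd_j^\top,\qquad
\sum_{j=1}^q\frac{2a_j}{a_i+a_j}(g_i^\top g_j)d_j^\top=g_i^\top .
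\end{equation}
The weight $2a_j/(a_i+a_j)$ tends to $2$, $1$ or $0$ according as $j<i$, $j=i$ or $j>i$. The limiting linear system is unit triangular, so each $d_j$ has a limit $\bar d_j$. With $G_i=I-2\sum_{j\le i}g_j\bar d_j^\top$, that system reads $\bar d_i^\top=g_i^\top G_{i-1}$. Hence
$$
G_i=(I-2g_ig_i^\top)G_{i-1},\qquad G_0=I,
$$
and $G_i$ is orthogonal with determinant $(-1)^i$. The unit vectors $\theta_i=G_i^\top e$ therefore satisfy
$$
\theta_{i-1}^\top\theta_i=\cos2\psi,\qquad
\det[\theta_{i-1},\theta_i]=(-1)^{i-1}\det[e,\ e-2(\sin\psi)g_i]=\sin2\psi .
$$
So $\theta_i$ is $\theta_{i-1}$ rotated counterclockwise by $2\psi<\pi$.

Let $s_0=\infty$ and $s_i=\eta^{i+1/2}$ for $1\le i\le q$. By \eqref{eq:theta}, uniformly for $s\in[s_i,s_{i-1}]$,
$$
\theta(s)=\theta_{i-1}+\frac{a_i}{s+a_i}(\theta_i-\theta_{i-1})+o(1).
$$
The coefficient $a_i/(s+a_i)$ runs from $o(1)$ to $1-o(1)$ as $s$ decreases through this interval. Thus $\theta$ follows the chord from $\theta_{i-1}$ to $\theta_i$, whose distance from the origin is $\cos\psi>0$. For small $\eta$, the curve $\theta$ does not vanish on $[s_q,\infty]$, and $\arg\theta(s_q)=2q\psi+o(1)$.

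Now let $\sK$ be as in (b), and put $x=(sI-\sA-\sB\sK)^{-1}\vb$. Then $sx=\sA_0x+\sB y_\sK(s)$, so
$$
\Theta(s)y_\sK(s)=y_\sK(s)+\sK_0x=e+\sK x .
$$
Since $\|\sK x\|\le1$, it follows that $\theta(s)^\top y_\sK(s)=1+e^\top\sK x\ge0$. The angle between $\theta$ and $y_\sK$ is therefore at most $\pi/2$ on $[s_q,\infty]$, and
$$
\arg y_\sK(s_q)\ge2q\psi-\pi/2-o(1).
$$
Lemma \ref{lem:phase} gives $\arctan\sqrt{c(\sK)/q-1}\ge\psi-\pi/(4q)-o(1)$. Choose $\psi$ close to $\beta$, and then $\eta$ small. \qed
\end{pf}

A controller with $q$ internal states avoids most of this cost. In the spirit of \citet{rotea1991}, it applies a robust gain only to the part of the state that entered along $\vb$.

\begin{lem}\label{lem:dyn}
The block of Lemma \ref{lem:block} has a stabilizing linear controller of order $q$ whose gain from $w$ to $u$ is less than one. With zero initial controller state, its cost matrix $\sP$ satisfies $\tr(\sP\sZ)\le q+1/(\kappa-1)$.
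\end{lem}
\begin{pf}
Let $\tau=\kappa'/\kappa>1$. Then $\sZ-\tau\sZ_1\ge(1-1/\kappa)\sZ$, so $\sP(\sK_\tau)-\sP_0\le\sP_0/(\kappa-1)$. With $\Pi=\vb\vb^\top\sP_0/(\vb^\top\sP_0\vb)$, define the controller by
$$
\hat x=\xi+\Pi x,\qquad u=\sK_0x+(\sK_\tau-\sK_0)\hat x,\qquad \dot\xi=\sA_\tau\hat x-\Pi(\sA x+\sB u).
$$
Then $\frac{d}{dt}\hat x=\sA_\tau\hat x+\vb w$ and $\frac{d}{dt}(x-\hat x)=\sA_0(x-\hat x)$, so the loop is stable. Starting from rest, $x=\hat x$ and $u=\sK_\tau x$, so the squared gain is at most $1/\tau$.

If $w=0$ and $\xi(0)=0$, then $\hat x(0)=\Pi x(0)$. Applying \eqref{eq:excess} to $(x,u)$ and to $(\hat x,\sK_\tau\hat x)$ gives
$$
\sP=\sP_0+\Pi^\top(\sP(\sK_\tau)-\sP_0)\Pi\le\sP_0+\frac{\Pi^\top\sP_0\Pi}{\kappa-1}.
$$
Finally, $\tr(\Pi^\top\sP_0\Pi\sZ)=\tr\Pi=1$. \qed
\end{pf}

\subsection{The discrete-time plant}\label{sec:plant}
Replacing $(E,v^j,\lambda)$ by $(tE,v^j/t,t^2\lambda)$ with $t>0$ preserves the assumptions, robustness and the price. We may therefore take $\lambda=1$. Fix the block of Lemma \ref{lem:block}. For small $h,\sigma>0$, put $h_i=h^i$ for $1\le i\le L$, and define the scaled plant by
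\begin{equation}\label{eq:plant}
\begin{aligned}
A&=\diag_i(I+h_i\sA),& B&=\big[\diag_i(\sqrt{h_i}\,\sB),\ \sigma I_n\big],\\
E&=\big[\diag_i(\sqrt{h_i}\,\vb),\ \tfrac{\sigma}{2}I_n\big],& Q&=\sigma I_n,\qquad R=I .
\end{aligned}
\end{equation}
Since $\sB\sB^\top\ge\vb\vb^\top$, we have $BB^\top-EE^\top\ge\frac34\sigma^2I$. So Assumption \ref{as:1} holds.

Let $Z=\diag(\sZ,\dots,\sZ)\in\mathbb{R}^{n\times n}$. As $E$ has full row rank, we can choose $v^j$ so that $Ev^j$ is column $j$ of $\sqrt n\,Z^{1/2}$. The samples are $\pm v^1,\dots,\pm v^n$. Then $\bar w=0$ and $E\Sigma E^\top=Z$. For $x_0=0$, equation \eqref{eq:split} gives
\begin{equation}\label{eq:ratio}
1+\rho(\cC)\ge\frac{\tr(P_\cC Z)}{\tr(P_\star Z)},
\end{equation}
with equality when the offsets of $\cC$ vanish.

A stabilizing block controller $\dot\xi=\sA_c\xi+\sB_cx$, $u=\sC_c\xi+\sK x$ can be transferred to \eqref{eq:plant}. Set the last $n$ inputs to zero, and on copy $i$ use
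$$
\xi_{k+1}=\xi_k+h_i(\sA_c\xi_k+\sB_cx_k),\qquad u_k=\sqrt{h_i}\,(\sC_c\xi_k+\sK x_k).
$$
Let $(\bar\sA,\bar\sB,\bar\sC)$ realize the closed block from $w$ to $u$, with transfer function $\mathsf T$. For $\sigma=0$, copy $i$ has the realization $(I+h_i\bar\sA,\sqrt{h_i}\,\bar\sB,\sqrt{h_i}\,\bar\sC)$, which is stable for small $h$. Its cost matrix solves
$$
\bar\sA^\top P+P\bar\sA+h_i\bar\sA^\top P\bar\sA+\bar\sC^\top\bar\sC=0,
$$
and so it tends to that of the block. Its transfer function is $\mathsf T(s)$ with $s=(z-1)/h_i$, and $|z|=1$ means $\mathrm{Re}\,s=-h_i|s|^2/2$. Since $\mathsf T$ is stable and strictly proper, the limit superior of the gain as $h\to0$ is at most the gain of the block. For fixed $h$, both $\Gamma(\cC)$ and $P_\cC$ are continuous at $\sigma=0$, because the closed-loop state matrix does not depend on $\sigma$.

We apply this to $\sK_0$, to $\sK_{\kappa'}$ and to the controller of Lemma \ref{lem:dyn}, whose transfer we call $\cC_h^{\rm dyn}$. Choosing $\sigma=\sigma(h)\in(0,h^L]$ small enough, we obtain
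\begin{equation}\label{eq:achieve}
\limsup_{h\to0}\tr(P_\star Z)\le n,\qquad
\limsup_{h\to0}\tr(P_{\cC_h^{\rm dyn}}Z)\le n+\frac{L}{\kappa-1},
\end{equation}
and, for all small $h$,
\begin{equation}\label{eq:margins}
\underline\lambda\le1/\kappa,\qquad \Gamma(\cC_h^{\rm dyn})<1 .
\end{equation}
The first bound in \eqref{eq:margins} uses Lemma \ref{lem:known}(a) and $1/\kappa'<1/\kappa$. It shows that Assumption \ref{as:2} holds.

\subsection{Controllers of a given order}
A controller for \eqref{eq:plant} may couple the copies in any way. The next proof shows that, as $h\to0$, a controller of order $\ell$ still acts as a static gain on all but $\ell$ copies. It counts states by the rank of a Loewner matrix, a standard device in rational interpolation \citep{antoulas1986}.

\begin{lem}\label{lem:limit}
Let $h\to0$ along a sequence, and let $\cC_h$ be affine controllers of a fixed order $\ell\le L$ for \eqref{eq:plant}. Then $\liminf\tr(P_{\cC_h}Z)\ge n$. If each $\cC_h$ is $1$-robust, then
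$$
\liminf\tr(P_{\cC_h}Z)\ge n+(L-\ell)qt_\star .
$$
\end{lem}
\begin{pf}
We may assume that the limit inferior is finite and, after passing to a subsequence, that it is the limit of a bounded sequence. Since $Z>0$ is fixed and $R=I$, the sequences $(F_k)$ are bounded in $\ell_2$, uniformly in $h$. Since $Q>0$, each $(X_k)$ is also in $\ell_2$. Thus $F(z)=\sum_kF_kz^{-k-1}$ and $X(z)=\sum_kX_kz^{-k-1}$ are analytic for $|z|>1$. The dynamics and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:FX}
(zI-A)X(z)=I+BF(z),\qquad \|F(1+t)\|\le Mt^{-1/2}\quad(t>0),
\end{equation}
with $M$ independent of $h$.

\emph{Step 1: one limit for each copy.} Let $F^{ii'}$ be the $2\times q$ submatrix of $F$ from the state of copy $i'$ to the input of copy $i$. The step function equal to $h_i^{-1/2}F_k^{ii}$ on $[kh_i,(k+1)h_i)$ has the same norm in $L_2(0,\infty)$ as $(F_k^{ii})$ has in $\ell_2$. Along a further subsequence, it converges weakly to some $f_i$, for each $i$. Put
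$$
c_i=\int_0^\infty\tr\big(f_i(t)\sZ f_i(t)^\top\big)dt,\qquad \sF_i(s)=\int_0^\infty e^{-st}f_i(t)\,dt .
$$
As $Z$ is block diagonal, weak lower semicontinuity gives
\begin{equation}\label{eq:lsc}
\lim\tr(P_{\cC_h}Z)\ge c_1+\dots+c_L .
\end{equation}
For $s>0$, the function $t\mapsto(1+h_is)^{-\lfloor t/h_i\rfloor-1}$ tends to $e^{-st}$ in $L_2$. Hence
\begin{equation}\label{eq:conv}
\sqrt{h_i}\,F^{ii}(1+h_is)\to\sF_i(s).
\end{equation}
At $z=1+h_ia_j$, the row of $zI-A$ that belongs to state $j$ of copy $i$ is zero. So the same row of $I+BF(z)$ is zero. The last $n$ inputs contribute $O(\sigma h_i^{-1/2})\to0$ to it. By \eqref{eq:conv}, row $j$ of $I+\sB\sF_i(a_j)$ vanishes for every $j$. Equivalently,
\begin{equation}\label{eq:interp}
\int_0^\infty e^{-\sA t}\sB f_i(t)\,dt=-I .
\end{equation}
Multiply by $\sZ^{-1/2}$ on the left and $\sZ^{1/2}$ on the right, and take the trace. Since $\int_0^\infty e^{-\sA t}\sB\sB^\top e^{-\sA t}dt=\sZ$, the Cauchy--Schwarz inequality gives $q\le\sqrt{qc_i}$. Thus $c_i\ge q$, and \eqref{eq:lsc} proves the first claim.

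\emph{Step 2: counting states.} Let
$$
\sD_i(s',s)=\frac{\sF_i(s)-\sF_i(s')}{s-s'},\qquad s,s'>0,
$$
extended continuously to $s=s'$. Let $\cV_i$ be the real span of the rows of all the functions $\sD_i(s',\cdot)$, $s'>0$. We claim that
\begin{equation}\label{eq:dim}
\dim\cV_1+\dots+\dim\cV_L\le qL+\ell .
\end{equation}
For each $i$, select finitely many linearly independent rows of these functions. They remain independent on a suitable finite set of points $s$, which we take different from all the selected $s'$. Form the matrix with block entries
\begin{equation}\label{eq:loewner}
(h_ih_{i'})^{3/4}\,\frac{F^{ii'}(z)-F^{ii'}(z')}{z-z'},\qquad z'=1+h_is',\quad z=1+h_{i'}s,
\end{equation}
where block rows are indexed by the selected pairs $(i,s')$ and block columns by the pairs $(i',s)$.

The function $F$ has a minimal realization $(\hat A,\hat B,\hat C)$ of order at most $qL+\ell$, and $\hat A$ has no eigenvalue with $|z|>1$. Moreover,
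$$
\frac{F(z)-F(z')}{z-z'}=-\hat C(z'I-\hat A)^{-1}(zI-\hat A)^{-1}\hat B .
$$
So the matrix \eqref{eq:loewner} has rank at most $qL+\ell$. Its entries with $i=i'$ tend to $\sD_i(s',s)$ by \eqref{eq:conv}. For $i\ne i'$, let $h_-$ and $h_+$ be the smaller and the larger of $h_i,h_{i'}$. The numerator in \eqref{eq:loewner} is $O(h_-^{-1/2})$ by \eqref{eq:FX}, and $|z-z'|$ is at least a constant times $h_+$. The entry is therefore $O((h_-/h_+)^{1/4})\to0$. The limit matrix is block diagonal with respect to the copies, and its rank is at most $qL+\ell$. That rank is at least the total number of selected rows, which proves \eqref{eq:dim}.

\emph{Step 3: most limits are static.} Put $\sX_i(s)=(sI-\sA)^{-1}(I+\sB\sF_i(s))$. By \eqref{eq:interp}, row $j$ of $\sX_i$ equals row $j$ of $\sB\sD_i(a_j,\cdot)$, so it lies in $\cV_i$. These $q$ rows are independent, because $\sF_i(s)\to0$ and hence $s\sX_i(s)\to I$ as $s\to\infty$. Thus $\dim\cV_i\ge q$ for all $i$. By \eqref{eq:dim}, equality holds for at least $L-\ell$ indices. Fix one of them.

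The rows of $\sX_i$ are now a basis of $\cV_i$. As $s'\to\infty$, we have $-s'\sD_i(s',s)\to\sF_i(s)$ for each $s$. A finite-dimensional function space is closed under pointwise limits, so the rows of $\sF_i$ lie in $\cV_i$. Hence $\sF_i=\sK\sX_i$ for a constant real matrix $\sK$. This gives $(sI-\sA-\sB\sK)\sX_i(s)=I$, and uniqueness of the Laplace transform yields
$$
f_i(t)=\sK e^{(\sA+\sB\sK)t}.
$$
Suppose that $x$ is an eigenvector of $\sA+\sB\sK$ whose eigenvalue has nonnegative real part. Then $f_ix\in L_2$ forces $f_ix=0$, and \eqref{eq:interp} gives $x=0$, a contradiction. So $\sK$ is stabilizing, and $c_i=c(\sK)$.

\emph{Step 4: robustness.} If $\cC_h$ is $1$-robust, then Lemma \ref{lem:gain} gives $\Gamma(\cC_h)\le1$. The transfer function from $w$ to $u$ is $F(z)E$, so $\|F(z)E\|\le1$ for $|z|>1$. In particular, $\|\sqrt{h_i}\,F^{ii}(1+h_is)\vb\|\le1$. By \eqref{eq:conv}, $\|\sF_i(s)\vb\|\le1$ for all $s>0$. Lemma \ref{lem:block}(b) now gives $c_i\ge q(1+t_\star)$ for each index of Step 3. The other indices have $c_i\ge q$, and \eqref{eq:lsc} completes the proof. \qed
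\end{pf}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Take the plant and samples of Section \ref{sec:plant}, which satisfy both assumptions for small $h$. The first claim of Lemma \ref{lem:limit}, applied to the LQR controller, and \eqref{eq:achieve} give $\tr(P_\star Z)\to n$.

Suppose that (a) fails along a sequence $h\to0$. We may assume that it fails with the same order $\ell$ throughout. By Lemma \ref{lem:limit} and \eqref{eq:ratio}, the violating controllers satisfy
$$
\liminf\rho(\cC_h)\ge\Big(1-\frac\ell L\Big)t_\star\ge\Big(1-\frac\ell L\Big)\tan^2\Big(\beta-\frac{\pi}{4q}\Big)-\frac\varepsilon2,
$$
which is a contradiction. So (a) holds for all small $h$.

By \eqref{eq:margins} and Lemma \ref{lem:gain}, the controller $\cC_h^{\rm dyn}$ is $1$-robust. It has order $n$ and no offsets. By \eqref{eq:ratio} and \eqref{eq:achieve}, it satisfies (b) for all small $h$. \qed

\section{Numerical examples}\label{sec:numerical}
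We evaluate the bounds for $\kappa=4$, which is close to the ratio $0.9/0.22$ in the quadrotor example of \citet{zhao2023}. Here $\beta=\pi/6$, and Theorem \ref{thm:upper} limits the price of the minimax controller to $1/3$. Table \ref{tab:bounds} lists the bounds of Theorem \ref{thm:main}, rounded outward so as to absorb $\varepsilon$. The entries come from the formulas, and no simulation is involved.

\begin{table}[h]
\caption{Bounds on the price for the plants of Theorem \ref{thm:main} with $\kappa=4$.}
\label{tab:bounds}
\centering
\begin{tabular}{lcccc}
\hline
Block size $q$ & 3 & 6 & 15 & 45\\
\hline
Every robust static affine controller, at least & 0.071 & 0.171 & 0.259 & 0.307\\
Every robust affine controller of order $\le L/10$, at least & 0.064 & 0.154 & 0.233 & 0.276\\
One robust controller of order $n$, at most & 0.112 & 0.056 & 0.023 & 0.008\\
\hline
\end{tabular}
\end{table}

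For $L=1$ and $q=45$, every robust static affine controller costs over $30\%$ more than the LQR controller, while one with $45$ internal states costs less than $1\%$ more. Taking $\kappa$ close to one, and then $q$ and $L$ large, shows that for any fixed $\ell$ the ratio between the best costs of robust controllers of orders $\ell$ and $n$ is unbounded.

\section{Conclusion}\label{sec:conclusion}
Under Assumptions \ref{as:1} and \ref{as:2}, the worst-case price of Wasserstein robustness for time-invariant affine controllers of order $o(n)$ is exactly $1/(\kappa-1)$. The controller learned by Q-learning already attains this guarantee, so a better one within the affine class requires an order proportional to that of the plant. We have not treated nonlinear or time-varying controllers. Our examples also satisfy Assumption \ref{as:1} with a small margin, and the best constant under a fixed margin or for isotropic samples remains open.

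\end{document}
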